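# The monopolist's problem under local nonsatiation: relaxation, common values, and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A monopolist offers a menu of contracts, and each consumer selects one that minimizes his stress. Ties give rise to a pessimistic expected cost $\mathcal F$ and an optimistic expected cost $\mathcal G$. Ghisi and Gobbino proved that $\inf\mathcal F=\min\mathcal G$ for compact spaces of consumers and products, and for a continuous stress that is increasing and uniformly bi-Lipschitz in the price.

We allow any probability space of consumers, any Polish space of contracts, and any measurable stress that is lower semicontinuous in the contract. For continuous costs that do not depend on the buyer, we prove that $\inf\mathcal F=\inf\mathcal G$ as soon as almost every consumer is locally nonsatiated. This condition is also necessary if equality is required for all costs and all reservation levels. The result covers budget constraints and markets without money. Under additional coercivity and continuity-type assumptions, $\mathcal G$ has a minimum, which is almost surely the limit of the minima of explicit random polynomials.

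For nonsatiated consumers and buyer-dependent costs with a local integrability bound, $\inf\mathcal F$ is the best cost obtainable by breaking ties according to one common ranking. If the stress is continuous in the contract, a sorting condition restores the equality with $\inf\mathcal G$.

**Mathematics Subject Classification 2020:** 49J45, 91B03, 91B43.

**Key words:** monopolist, relaxation, tie-breaking, local nonsatiation, budget constraint, common values.

## 1 Introduction

A monopolist decides what is on sale, but not what an indifferent consumer will pick. Most of the theory settles such ties in his favour. Ghisi and Gobbino [8] showed that, under suitable assumptions, this convention does not affect the value of the problem. Our aim is to identify the property of preferences that is responsible for this fact.

We keep the sign conventions of [8], so that consumers minimize a stress and the monopolist minimizes a cost.

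The rest of this section presents the model, the literature, the hypotheses and the main results. Section 2 collects the standard tools that we use. Section 3 contains the precise statements, and section 4 their proofs. The examples of section 5 show what fails when some hypotheses are dropped.

### 1.1 The model

The data are:

- a probability space $(X,\Sigma,\mu)$ of consumers;
- a metric space $(Z,d)$ of contracts, with a distinguished point $z_\star$, the outside option;
- a stress function $s:X\times Z\to[-\infty,+\infty]$;
- a cost function $c:Z\to\mathbb R$.

A *menu* is a compact set $A\subseteq Z$ containing $z_\star$, and $\mathcal M$ is the set of all menus. For $A\in\mathcal M$ and $x\in X$ we set
$$u_A(x):=\min_{z\in A}s(x,z),\qquad A(x):=\{z\in A:\ s(x,z)=u_A(x)\},$$
$$M_A(x):=\max_{z\in A(x)}c(z),\qquad m_A(x):=\min_{z\in A(x)}c(z).$$
The pessimistic and the optimistic cost of $A$ are
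$$\mathcal F(A):=\int_X M_A\,d\mu,\qquad \mathcal G(A):=\int_X m_A\,d\mu .$$
Every way of breaking ties produces a cost between these two numbers. Infima of $\mathcal F$ and $\mathcal G$ are taken over $\mathcal M$, and may equal $-\infty$.

In the *price model* we have $Z=Y\times\mathbb R$, the contract $(y,\pi)$ is product $y$ at price $\pi$, and $z_\star=(y_\star,0)$. In the setting of [8], menus and price lists are interchangeable (Corollary 3.4). In general we do not assume that contracts involve a payment.

We say that $z$ is *profitable* if $c(z)<0$, and *acceptable* to $x$ if $s(x,z)\le s(x,z_\star)$. Every element of $A(x)$ is acceptable to $x$.

We say that $x$ is *satiated at $z$* if $z$ is a local minimum point of $s(x,\cdot)$. Thus $x$ is not satiated at $z$ when he strictly prefers to $z$ some contracts arbitrarily close to $z$.

### 1.2 Previous work

The multidimensional model goes back to Rochet and Choné [18]. Existence for the optimistic problem was proved under various assumptions by Monteiro and Page [15], Carlier [4], Ghisi and Gobbino [8], Nöldeke and Samuelson [16], McCann and Zhang [14], and Zhang [19]. Our abstract setting comes from Carlier and Zhang [5]. They obtain existence on Polish spaces from a coercivity condition, and they also treat non-atomic budget constraints. They do not consider the pessimistic problem.

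When the stress is linear in the price, ties can be steered by returning a small fraction of the profit to the buyer. This discount appears in [2], where it is attributed to Nisan, and in the work of Hart and Reny [10], Madarász and Prat [13], and Hart and Nisan [9]. See [3] for one object and a private budget. When lotteries are available, one can instead mix with a rule that gives strict incentives, as in virtual implementation [1].

For nonlinear dependence on the price, the most general result known to us is Theorem 1.1 of [8]. It gives $\inf\mathcal F=\min\mathcal G$ in the price model. Besides normalizations and a sign condition on $c$, it requires that $X$ and $Y$ be compact, that $s$ and $c$ be continuous, and that
$$c_1(\pi_2-\pi_1)\le s(x,y,\pi_2)-s(x,y,\pi_1)\le c_2(\pi_2-\pi_1)\qquad(\pi_1\le\pi_2)\tag{1.1}$$
with constants $c_2\ge c_1>0$. Example 5.2 of [8] shows that a nondecreasing stress is not enough. The proof in [8] divides the products into layers according to their cost, and gives the $i$-th layer a discount weighted by $(c_1/c_2)^i$.

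We borrow these layers, but we replace the discounts with a different construction. The original menu stays on sale, and we add contracts selected to improve the position of individual consumers. The size of the improvements in one layer is chosen only after the previous layer is complete. This requires no uniform estimate, and the consumers need not agree on what an improvement is.

### 1.3 Assumptions

The basic hypotheses are the following.

**(Hp 1)** The probability space $(X,\Sigma,\mu)$ is complete.

**(Hp 2)** $Z$ is a Polish space.

**(Hp 3)** $s$ is $\Sigma\otimes\mathcal B(Z)$-measurable, and $s(x,\cdot)$ is lower semicontinuous for every $x$.

**(Hp 4)** $c$ is continuous and $c(z_\star)=0$.

**(Hp 5)** For almost every $x$ the following holds. If $z$ is profitable and acceptable to $x$, then either $x$ is not satiated at $z$, or $s(x,w)\ne s(x,z)$ for every $w\neq z$.

Three more hypotheses serve only for semicontinuity, existence and approximation. Let $K$ be the closure of the set of profitable contracts that are acceptable to some consumer. Let $s^\sharp(x,\cdot)$ be the upper semicontinuous envelope of $s(x,\cdot)$, redefined as $s(x,z_\star)$ at $z_\star$.

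**(Hp 6)** $K$ is compact.

**(Hp 7)** For every menu $A$ we have $u_A(x)=\inf_{z\in A}s^\sharp(x,z)$ for almost every $x$.

**(Hp 8)** There is a countable dense set $D\subseteq Z$ such that, for almost every $x$, we have $\inf_{D\cap U}s(x,\cdot)=\inf_U s(x,\cdot)$ for all open sets $U$.

Hypothesis (Hp 5) takes the place of (1.1). It holds in the price model whenever $s$ is strictly increasing in $\pi$. It also holds without money, for example if $Z\subseteq\mathbb R^k$ is closed and convex and $s(x,\cdot)$ is real valued and strictly convex.

Hypothesis (Hp 6) is essentially the coercivity condition of [5]. Hypotheses (Hp 7) and (Hp 8) are automatic if $s(x,\cdot)$ is continuous.

Budget constraints fit into the price model as follows. Let $x=(x',b)$ with $b\ge0$. Set $s=\sigma(x',y,\pi)$ if $\pi\le b$, and $s=+\infty$ otherwise, where $\sigma$ is real valued, measurable in $x'$, continuous in $(y,\pi)$ and strictly increasing in $\pi$. Then (Hp 3), (Hp 5) and (Hp 8) hold for every distribution of budgets. The equality in (Hp 7) can fail only at the countably many jumps of the monotone function $b\mapsto u_A(x',b)$. Hence, as in [5], (Hp 7) holds if the conditional law of $b$ given $x'$ has no atoms.

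### 1.4 Results

Our main result is the following (see Theorems 3.1 and 3.2).

**Theorem 1.1** *Under (Hp 1)–(Hp 5), the functionals $\mathcal F$ and $\mathcal G$ are well defined and*
$$\inf\mathcal F=\inf\mathcal G.\tag{1.2}$$
*If (Hp 6) and (Hp 7) also hold, then $\mathcal G$ attains its infimum.*

This contains Theorem 1.1 of [8]. The new part is (1.2), since the existence statement follows the arguments of [5, 8, 15]. Equality (1.2) holds even in markets where $\mathcal G$ has no minimum (Example 5.3).

Nonsatiation is the exact condition, in the following sense (see Theorem 3.3).

**Theorem 1.2** *Let $z_\star$ be isolated. Fix the population and the stress on $Z\setminus\{z_\star\}$, subject to (Hp 1)–(Hp 3). Then (1.2) holds for all costs satisfying (Hp 4) and all measurable reservation levels $s(\cdot,z_\star)<+\infty$ if and only if almost every consumer is satiated at no contract $z\ne z_\star$ of stress less than $+\infty$.*

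A particular market may of course satisfy (1.2) in spite of satiation. Theorem 3.2 gives a formula for $\inf\mathcal F$ that does not require (Hp 5).

We then let the cost depend on the buyer, as it does in insurance. This is the case of *common values*, and here (1.2) can fail even under (1.1) (Example 5.2). For nonsatiated consumers, we show that the pessimistic monopolist does exactly as well as one who may break ties by a single ranking of the contracts (Theorem 3.5). For continuous stresses we recover (1.2) under a sorting condition (Theorem 3.6 and Corollary 3.7).

Finally, under (Hp 1)–(Hp 8), we approximate the problem by minimizing polynomials built from a random sample of consumers (Theorem 3.8). Almost surely, this produces finite menus that are asymptotically optimal for $\mathcal F$ itself. All our results are qualitative, and we claim no rate of convergence.

## 2 Selections and relaxation: an overview

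Throughout this section (Hp 1) and (Hp 2) are in force. The first result is contained in [6, Theorems III.22 and III.23].

**Theorem 2.1** *If $\Gamma\in\Sigma\otimes\mathcal B(Z)$, then its projection $T$ on $X$ belongs to $\Sigma$. Moreover, there is a measurable map $\zeta:T\to Z$ whose graph lies in $\Gamma$.*

It follows that $x\mapsto\inf\{f(x,z):(x,z)\in\Gamma\}$ is measurable whenever $f$ and $\Gamma$ are jointly measurable, and similarly for the supremum.

The next result is inner regularity together with Lusin's theorem [12, Theorems 17.11 and 17.12], applied to the law of $\zeta$.

**Theorem 2.2** *Let $T\in\Sigma$, let $O\subseteq Z$ be a Borel set, and let $\zeta:T\to O$ be measurable. For every $\eta>0$ there is a compact set $C\subseteq O$ with $\mu\{x\in T:\zeta(x)\notin C\}\le\eta$. Given a Borel function $\varphi:O\to\mathbb R$, one can also require that $\varphi|_C$ be continuous.*

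We endow $\mathcal M$ with the Hausdorff distance $d_H$. If $A_n\to A$, then:

- the set $A\cup\bigcup_nA_n$ is compact;
- every limit point of a sequence $w_n\in A_n$ lies in $A$;
- every point of $A$ is the limit of such a sequence.

The menus contained in a fixed compact set form a compact subset of $\mathcal M$.

The *relaxation* $\overline{\mathcal F}$ of a functional $\mathcal F$ is the largest lower semicontinuous functional below it. It has the same infimum as $\mathcal F$, and $\overline{\mathcal F}(A)\le\liminf\mathcal F(A_n)$ whenever $A_n\to A$.

## 3 Statements

### 3.1 Well posedness, relaxation, necessity

We introduce an intermediate functional. If $A(x)$ contains contracts at which $x$ is not satiated, let $h_A(x)$ be the infimum of their costs. Otherwise let $h_A(x):=M_A(x)$. Then $m_A\le h_A\le M_A$, and we set
$$\mathcal H(A):=\int_Xh_A\,d\mu .$$

**Theorem 3.1** *Let (Hp 1)–(Hp 4) hold.*

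1. *Each $A(x)$ is nonempty and compact, and $m_A$, $h_A$, $M_A$ are integrable.*
2. *Let $B$ be a Borel set containing $z_\star$, and let $\xi:X\to B$ be a measurable map such that $\xi(x)$ minimizes $s(x,\cdot)$ on $B$. Then $\inf\mathcal G\le\int_X\min\{c(\xi),0\}\,d\mu$.*
3. *Under (Hp 7), $\mathcal G$ is lower semicontinuous. Under (Hp 6) and (Hp 7), it has a minimum.*

Statement (2) shows that nothing is lost by considering only compact menus.

**Theorem 3.2** *Let (Hp 1)–(Hp 4) hold.*

1. *We have $\overline{\mathcal F}=\overline{\mathcal H}$, and hence $\inf\mathcal F=\inf\mathcal H$.*
2. *Under (Hp 5), $\inf\mathcal F=\inf\mathcal G$.*
3. *If (Hp 7) holds and almost every consumer is satiated at none of his acceptable contracts, then $\overline{\mathcal F}=\mathcal G$.*

**Theorem 3.3** *Let (Hp 1) hold, let $Z_0$ be a Polish space, and let $s:X\times Z_0\to[-\infty,+\infty]$ satisfy (Hp 3). Form $Z$ by adding an isolated point $z_\star$ to $Z_0$. The following are equivalent.*

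*(i) For almost every $x$, the function $s(x,\cdot)$ has no local minimum point $z\in Z_0$ with $s(x,z)<+\infty$.*

*(ii) For every measurable $r:X\to[-\infty,+\infty)$ and every $c$ satisfying (Hp 4), the market with $s(x,z_\star):=r(x)$ satisfies $\inf\mathcal F=\inf\mathcal G$.*

For comparison with [8], consider the price model, and let $\mathcal P$ be the set of lower semicontinuous functions $p:Y\to\mathbb R$ with $p(y_\star)\le0$. Define $\mathcal F(p)$ and $\mathcal G(p)$ by the formulas of section 1.1, with the graph of $p$ in place of $A$.

**Corollary 3.4** *Let $Y$ be a compact metric space, and let (Hp 1) and (Hp 4) hold. Suppose that:*

- *$s$ is real valued, measurable in $x$, continuous in $(y,\pi)$, and strictly increasing in $\pi$;*
- *$s(x,y_\star,0)=0$, and there is a constant $L$ such that $s(x,y,L)>0$ for all $x$ and $y$;*
- *$c(y,\pi)\ge0$ whenever $\pi\le0$.*

*Then $\mathcal G$ has a minimum on $\mathcal P$, and this minimum equals $\inf_{\mathcal P}\mathcal F$.*

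The hypotheses of [8] imply these, after completing $\mu$.

### 3.2 Common values

In this subsection $c(x,z)$ replaces $c(z)$ in the definitions of $M_A(x)$ and $m_A(x)$, and (Hp 4) is replaced by the following.

**(Hp 4′)** The function $c:X\times Z\to\mathbb R$ is measurable in $x$ and continuous in $z$. For every nonempty compact set $C\subseteq Z$, the function $\max_{z\in C}|c(\cdot,z)|$ is integrable.

A measurable map $\xi:X\to A$ is an *anonymous choice* from $A$ if there is an injective Borel function $\varphi:A\to\mathbb R$ such that, for every $x$, the point $\xi(x)$ belongs to $A(x)$ and minimizes $\varphi$ there. In other words, all consumers break ties by the same ranking.

**Theorem 3.5** *Let (Hp 1)–(Hp 3) and (Hp 4′) hold. Suppose that almost every consumer is satiated at none of his acceptable contracts. Then*
$$\inf\mathcal F=\inf\left\{\int_Xc(x,\xi(x))\,d\mu:\ A\in\mathcal M,\ \xi\text{ an anonymous choice from }A\right\}.$$

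Now suppose that $c(x,z)=\gamma(\theta(x),z)$, where $\theta$ is a measurable map from $X$ to a Polish metric space $\Theta$, and $\gamma:\Theta\times Z\to\mathbb R$ is continuous. Our sorting condition is the following.

**(S)** For every $\delta>0$, every compact subset of $\Theta$ has a finite Borel partition $\Theta_1,\dots,\Theta_\ell$ into sets of diameter at most $\delta$ with this property. If $\theta(x)\in\Theta_i$ and $z$ is acceptable to $x$, then every neighbourhood of $z$ contains a contract $w$ such that
$$s(x,w)<s(x,z),\qquad s(x',w)\ge s(x',z)\quad\text{whenever }\theta(x')\in\Theta_{i+1}\cup\dots\cup\Theta_\ell .$$

If $\Theta$ is a single point, (S) is just nonsatiation at acceptable contracts.

**Theorem 3.6** *Let (Hp 1)–(Hp 3) and (Hp 4′) hold, with $c$ of the above form. Suppose that $s(x,\cdot)$ is continuous for every $x$, and that (S) holds. Then $\overline{\mathcal F}=\mathcal G$, and hence $\inf\mathcal F=\inf\mathcal G$.*

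**Corollary 3.7** *Let $Z=Y\times Q\times\mathbb R$, with $Y$ Polish and $Q\subseteq\mathbb R^k$ open. Let (Hp 1) and (Hp 4′) hold, with $c$ of the above form and $\Theta=\mathbb R^k$. Suppose that*
$$s(x,y,q,\pi)=\sigma\bigl(x,y,\pi-\theta(x)\cdot q\bigr),$$
*where $\sigma$ is real valued, measurable in $x$, continuous in the other two variables, and strictly increasing in the last one. Then $\overline{\mathcal F}=\mathcal G$.*

Here the law of $\theta$ is allowed to be singular or atomic, and consumers with the same $\theta$ may have different tastes and different sensitivities to price.

### 3.3 Approximation

Under (Hp 8), let $z_0=z_\star,z_1,z_2,\dots$ be a sequence whose range is $(D\cap K)\cup\{z_\star\}$, with repetitions allowed. For $I\subseteq\{1,\dots,n\}$ set $A_I:=\{z_\star\}\cup\{z_i:i\in I\}$.

Let $x_1,x_2,\dots$ be independent consumers with law $\mu$, and let $N_n$ be positive integers with $N_n/n\to\infty$. For each $k$, order the indices $0,\dots,n$ by increasing $s(x_k,z_i)$. Break ties by decreasing $c(z_i)$, and then by index. Call this order $\prec_k$. With $t_0:=1$, define
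$$\mathcal G_n(t):=\frac1{N_n}\sum_{k=1}^{N_n}\sum_{i=0}^nc(z_i)\,t_i\prod_{j\prec_ki}(1-t_j),\qquad t\in[0,1]^n .$$
This is a multilinear extension in the sense of Owen [17]. It is affine in each variable, so it attains its minimum at some vertex $\mathbf 1_{I_n}$ of the cube.

**Theorem 3.8** *Under (Hp 1)–(Hp 5) and (Hp 8), the infimum of $\mathcal F$ over finite menus equals $\inf\mathcal G$. If (Hp 6) and (Hp 7) also hold, then with probability one:*

1. *$\min\mathcal G_n\to\min\mathcal G$;*
2. *$\mathcal F(A_{I_n})\to\min\mathcal G$;*
3. *the sequence $\{A_{I_n}\}$ is relatively compact, and all its limit points minimize $\mathcal G$.*

## 4 Proofs

### 4.1 Proof of Theorem 3.1

Step 1, Lemma 4.1 and Step 3 below are valid also under (Hp 4′), and we use them in that generality later.

*Step 1. Well posedness.* By lower semicontinuity, $A(x)$ is nonempty and compact. By Theorem 2.1, $u_A$ is measurable, so $\{(x,z):z\in A(x)\}$ is jointly measurable.

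Let $\{U_i\}$ be a countable basis of $Z$. Consumer $x$ is satiated at $z$ if and only if $z\in U_i$ and $s(x,z)\le\inf_{U_i}s(x,\cdot)$ for some $i$. This condition is jointly measurable too.

Theorem 2.1 now shows that $m_A$, $h_A$ and $M_A$ are measurable. Their absolute values are at most $\max_A|c|$, so they are integrable.

*Step 2. Borel menus.* By Theorem 2.2 there are increasing compact sets $C_n\subseteq B\cap\{c<0\}$ such that $\xi\in\bigcup_nC_n$ almost everywhere on $\{c(\xi)<0\}$. Let $A_n:=C_n\cup\{z_\star\}$. Then $m_{A_n}\le0$ everywhere, and $m_{A_n}\le c(\xi)$ on $\{\xi\in C_n\}$. Statement (2) follows by monotone convergence.

For statement (3) we need two lemmata.

**Lemma 4.1** *Let $A_n\to A$, and let $x$ satisfy $\limsup u_{A_n}(x)\le u_A(x)$. This is automatic if $A_n\supseteq A$. Then every sequence $w_n\in A_n(x)$ is relatively compact, and its limit points lie in $A(x)$. Consequently*
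$$m_A(x)\le\liminf m_{A_n}(x)\le\limsup M_{A_n}(x)\le M_A(x).$$

*Proof.* The sequence lies in a compact set. If $w_n\to z$ along a subsequence, then $z\in A$, and along this subsequence
$$s(x,z)\le\liminf s(x,w_n)\le u_A(x).$$
Thus $z\in A(x)$. The inequalities follow from the continuity of the cost. $\square$

Since $A\cup\bigcup_nA_n$ is compact, the functions $m_{A_n}$ and $M_{A_n}$ are dominated by one integrable function. We may therefore apply Fatou's lemma to them in both directions.

The second lemma is the removal of unprofitable contracts used in [4, 5, 15].

**Lemma 4.2** *Let (Hp 1)–(Hp 4) hold. For $A\in\mathcal M$ set $A':=(A\cap K)\cup\{z_\star\}$. Then $c\le0$ on $A'$, $m_{A'}\le m_A$, and $M_{A'}\le M_A$.*

*Proof.* By continuity $c\le 0$ on $K$, so $m_{A'}\le M_{A'}\le0$. It remains to consider negative values of $m_A$ and $M_A$.

If $m_A(x)<0$, a contract of $A(x)$ with this cost lies in $K$, and hence in $A'(x)$. If $M_A(x)<0$, then $A(x)\subseteq K$, and hence $A'(x)=A(x)$. $\square$

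*Step 3. Semicontinuity.* Let $A_n\to A$ and $z\in A$. Choose $w_n\in A_n$ with $w_n\to z$, taking $w_n=z_\star$ if $z=z_\star$. Then
$$\limsup u_{A_n}(x)\le\limsup s(x,w_n)\le s^\sharp(x,z).$$
Taking the infimum over $z$ and using (Hp 7), we see that Lemma 4.1 applies to almost every $x$. Fatou's lemma gives $\mathcal G(A)\le\liminf\mathcal G(A_n)$.

*Step 4. Existence.* By Lemma 4.2 it suffices to minimize $\mathcal G$ over the menus contained in $K\cup\{z_\star\}$. Under (Hp 6) these form a compact set, so Step 3 gives a minimizer. $\square$

### 4.2 Proof of Theorem 3.2

The following lemma is the heart of the paper. It does not involve the cost. It says that several groups of consumers can be given strict improvements in such a way that, with few exceptions, nobody is attracted by the offers made to a later group.

**Lemma 4.3** *Let (Hp 1)–(Hp 3) hold. Let $A$ be a menu, let $T_1,\dots,T_k\in\Sigma$ be disjoint, and let $W_1,\dots,W_k$ be Borel subsets of $Z$. Suppose that for every $j$, every $x\in T_j$ and every $\rho>0$ there is $w$ such that*
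$$w\in W_j,\qquad \operatorname{dist}(w,A)<\rho,\qquad s(x,w)<u_A(x).\tag{4.1}$$

*Then for every $\varepsilon>0$ there are a menu $B\supseteq A$ with $d_H(A,B)\le\varepsilon$, and a set $E\in\Sigma$ with $\mu(E)\le\varepsilon$, such that for every $j$ and every $x\in T_j\setminus E$*
$$B(x)\subseteq W_1\cup\dots\cup W_j,\qquad u_B(x)<u_A(x).$$

*Proof. Step 1.* For $\rho>0$ consider the measurable function
$$u^\rho(x):=\inf\{s(x,w):\operatorname{dist}(w,A)<\rho\}\le u_A(x).$$
We claim that $u^\rho(x)$ increases to $u_A(x)$ as $\rho$ decreases to $0$.

Otherwise there are $t<u_A(x)$ and points $w_n$ with $\operatorname{dist}(w_n,A)\to0$ and $s(x,w_n)\le t$. Since $A$ is compact, a subsequence converges to some $z\in A$. Lower semicontinuity gives $s(x,z)\le t$, which contradicts the definition of $u_A(x)$.

*Step 2.* Put $\eta:=\varepsilon/(2k)$ and $\rho_1:=\varepsilon$. We construct by induction compact sets $C_1,\dots,C_k$ and radii $\rho_1\ge\dots\ge\rho_{k+1}>0$.

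Given $\rho_j$, let
$$O_j:=\{w\in W_j:\operatorname{dist}(w,A)<\rho_j\}.$$
By (4.1), the measurable set $\{(x,w)\in T_j\times O_j:s(x,w)<u_A(x)\}$ projects onto $T_j$. Theorem 2.1 provides a measurable map $\zeta_j:T_j\to O_j$ with
$$s(x,\zeta_j(x))<u_A(x)\qquad\forall x\in T_j.\tag{4.2}$$
By Theorem 2.2 there is a compact set $C_j\subseteq O_j$, possibly empty, such that
$$\mu\{x\in T_j:\zeta_j(x)\notin C_j\}\le\eta.\tag{4.3}$$
By (4.2) and Step 1, the sets $\{x\in T_j:s(x,\zeta_j(x))\ge u^\rho(x)\}$ decrease to the empty set as $\rho\downarrow0$. We can therefore choose $\rho_{j+1}\in(0,\rho_j]$ such that
$$\mu\{x\in T_j:s(x,\zeta_j(x))\ge u^{\rho_{j+1}}(x)\}\le\eta.\tag{4.4}$$

*Step 3.* Let $B:=A\cup C_1\cup\dots\cup C_k$, and let $E$ be the union of the $2k$ sets in (4.3) and (4.4). Then $B$ is a menu, $d_H(A,B)\le\varepsilon$, and $\mu(E)\le\varepsilon$.

Let $x\in T_j\setminus E$. Then $\zeta_j(x)\in B$, so $u_B(x)<u_A(x)$ by (4.2). Every $w\in A\cup C_{j+1}\cup\dots\cup C_k$ satisfies $\operatorname{dist}(w,A)<\rho_{j+1}$. Hence
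$$s(x,w)\ge u^{\rho_{j+1}}(x)>s(x,\zeta_j(x))\ge u_B(x).$$
It follows that $B(x)\subseteq C_1\cup\dots\cup C_j\subseteq W_1\cup\dots\cup W_j$. $\square$

**Proof of statement (1).** Fix a menu $A$. Let $T$ be the set of those $x$ that are not satiated at some point of $A(x)$. It is measurable by Theorem 2.1. For $\varepsilon>0$ and $j\in\mathbb Z$ set
$$T_j:=\{x\in T:(j-1)\varepsilon\le h_A(x)<j\varepsilon\},\qquad W_j:=\{c<j\varepsilon\}.$$
Only finitely many $T_j$ are nonempty, and the open sets $W_j$ increase with $j$.

If $x\in T_j$, there is $z\in A(x)\cap W_j$ at which $x$ is not satiated. Hence (4.1) holds. Lemma 4.3 gives a menu $B$ and a set $E$ such that $B(x)\subseteq W_j$ for $x\in T_j\setminus E$. Therefore
$$M_B\le h_A+\varepsilon\qquad\text{on }T\setminus E .$$

Taking $\varepsilon=2^{-n}$, we obtain menus $B_n\supseteq A$ with $B_n\to A$. By the Borel–Cantelli lemma, $\limsup M_{B_n}\le h_A$ almost everywhere on $T$. On $X\setminus T$ we have $h_A=M_A$, so the same inequality follows from Lemma 4.1. Fatou's lemma yields
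$$\overline{\mathcal F}(A)\le\limsup\mathcal F(B_n)\le\mathcal H(A).$$
Thus $\overline{\mathcal F}\le\mathcal H\le\mathcal F$. Since $\overline{\mathcal F}$ is lower semicontinuous, $\overline{\mathcal F}=\overline{\mathcal H}$.

**Proof of statement (2).** Let $A$ be a menu, and let $A'$ be as in Lemma 4.2. We claim that $h_{A'}(x)=m_{A'}(x)$ for every $x$ with the property in (Hp 5).

If $m_{A'}(x)=0$, then also $M_{A'}(x)=0$, and the claim is clear. Otherwise, a contract $z\in A'(x)$ of least cost is profitable and acceptable. If $x$ is not satiated at $z$, then $h_{A'}(x)=c(z)$. If he is satiated, then $A'(x)=\{z\}$ by (Hp 5), and again $h_{A'}(x)=c(z)$.

By statement (1) we conclude that
$$\inf\mathcal F=\inf\mathcal H\le\mathcal H(A')=\mathcal G(A')\le\mathcal G(A).$$
So $\inf\mathcal F\le\inf\mathcal G$. The opposite inequality holds because $\mathcal G\le\mathcal F$.

**Proof of statement (3).** In this case $\mathcal H=\mathcal G$, and $\mathcal G$ is lower semicontinuous. Statement (1) gives the result. $\square$

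### 4.3 Proof of Theorem 3.3 and Corollary 3.4

**Sufficiency.** A profitable contract acceptable to $x$ lies in $Z_0$ and has stress at most $r(x)<+\infty$. Hence (i) implies (Hp 5), and Theorem 3.2 gives (ii).

**Necessity.** For $U$ in a countable basis of $Z_0$, let $T_U$ be the set of those $x$ for which $\inf_Us(x,\cdot)$ is less than $+\infty$ and is attained in $U$. These sets are measurable by Theorem 2.1. If (i) fails, one of them has positive measure, and we fix the corresponding $U$.

Let $r(x):=\inf_Us(x,\cdot)$ when this infimum is less than $+\infty$, and $r(x):=0$ otherwise. Let
$$c(z):=-\min\{1,\operatorname{dist}(z,Z\setminus U)\}.$$
This cost is continuous, negative on $U$, and zero elsewhere.

Nobody strictly prefers a point of $U$ to $z_\star$. Hence every set $A(x)$ contains a point outside $U$, and $\mathcal F\equiv0$.

On the other hand, Theorem 2.1 gives a measurable map $\zeta:T_U\to U$ with $s(x,\zeta(x))=r(x)$. Theorem 2.2 gives a compact set $C\subseteq U$ with $\mu\{\zeta\in C\}>0$. For the menu $A:=C\cup\{z_\star\}$ we have $m_A\le0$ everywhere, and $m_A\le c(\zeta)<0$ on $\{\zeta\in C\}$. Thus $\mathcal G(A)<0$, and (ii) fails. $\square$

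**Price lists.** Under the assumptions of Corollary 3.4 we have $L>0$, and no contract with price at least $L$ is acceptable. Therefore $K\subseteq Y\times[0,L]$, and (Hp 1)–(Hp 7) hold. By Theorems 3.1 and 3.2, it remains to show that $(\mathcal F,\mathcal G)$ takes the same values on $\mathcal P$ as on $\mathcal M$.

To $p\in\mathcal P$ associate the menu $A:=\{(y,\pi):p(y)\le\pi\le L\}$. To a menu $A$ associate the price list
$$p(y):=\min\bigl(\{L\}\cup\{\pi:(y,\pi)\in A\}\bigr),$$
which belongs to $\mathcal P$ because $A$ is compact and contains $z_\star$.

In both cases $(y,\pi)\in A$ implies $\pi\ge p(y)$, and $(y,p(y))\in A$ whenever $p(y)<L$. By strict monotonicity, $s(x,\cdot)$ has the same minimizers on $A$ as on the graph of $p$. Hence $\mathcal F(A)=\mathcal F(p)$ and $\mathcal G(A)=\mathcal G(p)$. $\square$

### 4.4 Proof of Theorem 3.5

*Step 1. Every menu has an anonymous choice.* If $\{U_i\}_{i\ge1}$ is a countable basis of $Z$, then $\varphi:=\sum_i3^{-i}\mathbf 1_{U_i}$ is injective and lower semicontinuous. It has a unique minimizer $\xi(x)$ on the compact set $A(x)$, and $\xi$ is measurable by Theorem 2.1.

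Since $c(x,\xi(x))\le M_A(x)$, the right-hand side in the statement is at most $\inf\mathcal F$.

*Step 2. Anonymous choices can be enforced in the limit.* Let $\xi$ be any anonymous choice from $A$, with ranking $\varphi$, and let $\eta\in(0,1)$. By Theorem 2.2 there is a compact set $C\subseteq A$ such that $\varphi|_C$ is continuous and $\mu\{\xi\notin C\}\le\eta$. Extend $\varphi|_C$ to a continuous function $\psi$ on $Z$.

Let $T$ be the set of those $x$ such that $\xi(x)\in C$ and $x$ is not satiated at $\xi(x)$. Then $\mu(X\setminus T)\le\eta$. For $\varepsilon=2^{-n}$ set
$$T_j:=\{x\in T:(j-1)\varepsilon\le\varphi(\xi(x))<j\varepsilon\},$$
$$W_j:=\{w:\psi(w)<j\varepsilon,\ \operatorname{dist}(w,C)<\varepsilon\}.$$
Finitely many $T_j$ are nonempty. If $x\in T_j$, then $W_j$ is a neighbourhood of $\xi(x)$, so (4.1) holds. Let $B_n$ be the menu given by Lemma 4.3.

By the Borel–Cantelli lemma, for almost every $x\in T$ and all large $n$, every $w\in B_n(x)$ satisfies
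$$\psi(w)\le\varphi(\xi(x))+2^{-n},\qquad\operatorname{dist}(w,C)<2^{-n}.$$
For such $x$, Lemma 4.1 shows that any limit point $z$ of a sequence $w_n\in B_n(x)$ lies in $A(x)\cap C$ and satisfies $\varphi(z)\le\varphi(\xi(x))$. Thus $z=\xi(x)$, and $M_{B_n}(x)\to c(x,\xi(x))$.

Using Lemma 4.1 on $X\setminus T$, and then Fatou's lemma, we obtain
$$\inf\mathcal F\le\limsup\mathcal F(B_n)\le\int_Tc(x,\xi(x))\,d\mu+\int_{X\setminus T}M_A\,d\mu .$$
As $\eta\to0$, the last expression tends to $\int_Xc(x,\xi(x))\,d\mu$. $\square$

### 4.5 Proof of Theorem 3.6 and Corollary 3.7

**The liminf inequality.** Since $s(x,\cdot)$ is continuous, (Hp 7) holds. By Step 3 of section 4.1, $\mathcal G$ is lower semicontinuous. Hence $\mathcal G\le\overline{\mathcal F}$.

**The limsup inequality.** Fix a menu $A$ and $\varepsilon>0$.

*Step 1.* By inner regularity, there is a compact set $\Theta_0\subseteq\Theta$ with $\mu\{\theta\notin\Theta_0\}\le\varepsilon$. Since $\gamma$ is continuous and $\Theta_0\times A$ is compact, there is $\delta\in(0,\varepsilon]$ such that
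$$|\gamma(\tau,w)-\gamma(\tau',w)|\le\varepsilon\tag{4.5}$$
whenever $\tau,\tau'\in\Theta_0$ are at distance at most $\delta$ and $\operatorname{dist}(w,A)\le\delta$.

Let $\Theta_1,\dots,\Theta_\ell$ be the partition of $\Theta_0$ given by (S), with empty sets discarded. Choose $\tau_i\in\Theta_i$.

*Step 2.* Define
$$V_i:=\{w:\ s(x',w)\ge u_A(x')\text{ whenever }\theta(x')\in\Theta_{i+1}\cup\dots\cup\Theta_\ell\}.$$
This set is closed, because each $s(x',\cdot)$ is continuous. Set
$$T_{ij}:=\{x:\theta(x)\in\Theta_i,\ (j-1)\varepsilon\le m_A(x)<j\varepsilon\},$$
$$W_{ij}:=\{w\in V_i:\gamma(\tau_i,w)<(j+1)\varepsilon\}.$$
Only finitely many $T_{ij}$ are nonempty, since $\gamma$ is bounded on $\Theta_0\times A$. We order the corresponding pairs $(i,j)$ lexicographically.

Let us check (4.1). Given $x\in T_{ij}$, take $z\in A(x)$ with $c(x,z)=m_A(x)$. By (4.5), $\gamma(\tau_i,z)<(j+1)\varepsilon$, and this inequality persists near $z$. The contracts $w$ supplied by (S) belong to $V_i$, because $s(x',w)\ge s(x',z)\ge u_A(x')$. Those close enough to $z$ therefore satisfy (4.1).

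*Step 3.* Apply Lemma 4.3 with $\delta$ in place of $\varepsilon$. Let $x\in T_{ij}\setminus E$ and $w\in B(x)$. Then $w\in W_{i'j'}$ for some $(i',j')\le(i,j)$, and $s(x,w)<u_A(x)$.

The last inequality shows that $w\notin V_{i'}$ for $i'<i$. Thus $i'=i$ and $j'\le j$. By (4.5),
$$c(x,w)\le\gamma(\tau_i,w)+\varepsilon<(j+2)\varepsilon\le m_A(x)+3\varepsilon .$$

So $M_B\le m_A+3\varepsilon$ outside a set of measure at most $2\varepsilon$, and $d_H(A,B)\le\varepsilon$. Taking $\varepsilon=2^{-n}$, the lemmata of Borel–Cantelli and Fatou give $\overline{\mathcal F}(A)\le\mathcal G(A)$. $\square$

**Proof of the corollary.** We verify (S) by slicing off small caps, as in the classical dentability argument (see [7]).

Given a compact set $\Theta_0\subseteq\mathbb R^k$ and $\delta>0$, we construct open half-spaces $H_1,\dots,H_\ell$ covering $\Theta_0$ such that each set
$$\Theta_i:=(\Theta_0\cap H_i)\setminus(H_1\cup\dots\cup H_{i-1})$$
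has diameter at most $\delta$.

Suppose that the part of $\Theta_0$ not yet covered lies in the ball $\{|\tau|\le R\}$. If $R\le\delta/2$, add one half-space containing this ball, and stop. Otherwise let
$$a:=(R^2-\delta^2/4)^{1/2},\qquad R':=(R^2-\delta^2/8)^{1/2}>a .$$
If $|e|=1$, $\tau\cdot e>a$ and $|\tau|\le R$, then $|\tau-ae|^2\le R^2-a^2=\delta^2/4$. So each half-space $\{\tau\cdot e>a\}$ cuts from the ball a set of diameter at most $\delta$. Finitely many of them cover the compact shell $\{R'\le|\tau|\le R\}$. Add these to the list, and repeat with $R'$. Each round lowers $R^2$ by $\delta^2/8$, so the process ends.

Now write $H_i=\{\tau\cdot e_i>a_i\}$. Given $z=(y,q,\pi)$, the point $w:=(y,q+te_i,\pi+ta_i)$ belongs to $Z$ for small $t>0$. Passing from $z$ to $w$ changes $\pi-\tau\cdot q$ by $t(a_i-\tau\cdot e_i)$. This is negative for $\tau\in\Theta_i$, and nonnegative for $\tau\in\Theta_{i+1}\cup\dots\cup\Theta_\ell$. Since $\sigma$ is strictly increasing in its last variable, (S) follows. $\square$

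### 4.6 Proof of Theorem 3.8

*Step 1. Finite menus.* Replacing $s$ by $\arctan s$ changes neither the choices nor the hypotheses, so we may assume that $s$ is real valued.

Fix a menu $A$, and let $D_n:=\{w\in D:\operatorname{dist}(w,A)<1/n\}$. By (Hp 8), $\inf_{D_n}s(x,\cdot)\le u_A(x)$ for almost every $x$. Since $D_n$ is countable, there is a finite set $D_n'\subseteq D_n$ such that
$$\min_{D_n'}s(x,\cdot)\le u_A(x)+1/n$$
outside a set of measure at most $2^{-n}$. Since $D$ is dense and $A$ is compact, we can enlarge $D'_n$ within $D_n$ so that every point of $A$ is within $1/n$ of it.

The finite menus $A_n:=D_n'\cup\{z_\star\}$ converge to $A$. By the Borel–Cantelli lemma, Lemma 4.1 applies to almost every $x$. Hence $\limsup\mathcal F(A_n)\le\mathcal F(A)$.

Together with Lemma 4.2 and Theorem 3.2, this shows that
$$\lim_{n\to\infty}\ \min_{I\subseteq\{1,\dots,n\}}\mathcal F(A_I)=\inf\mathcal F=\inf\mathcal G.\tag{4.6}$$
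This proves the first assertion.

*Step 2. Sampling.* At a vertex $t=\mathbf 1_I$, the factor $t_i\prod_{j\prec_ki}(1-t_j)$ equals $1$ if $i$ is the $\prec_k$-first element of $I\cup\{0\}$, and equals $0$ otherwise. Hence
$$\mathcal G_n(\mathbf 1_I)=\frac1{N_n}\sum_{k=1}^{N_n}M_{A_I}(x_k).$$

By (Hp 6), all summands lie in a fixed interval $[-\Lambda,0]$ with $\Lambda>0$. Hoeffding's inequality [11] states that the average of $N$ independent variables with values in this interval differs from its mean by more than $\delta$ with probability at most $2e^{-2N\delta^2/\Lambda^2}$. Therefore
$$\operatorname{Prob}\Bigl(\max_I|\mathcal G_n(\mathbf 1_I)-\mathcal F(A_I)|>\delta\Bigr)\le2^{n+1}e^{-2N_n\delta^2/\Lambda^2}.$$
Since $N_n/n\to\infty$, these bounds are summable for every $\delta>0$. The maximum thus tends to $0$ almost surely. With (4.6), this proves (1) and (2).

*Step 3. Minimizers.* All the menus $A_{I_n}$ lie in the compact set $K\cup\{z_\star\}$, so the sequence is relatively compact. If $A$ is a limit point, then lower semicontinuity and the inequality $\mathcal G\le\mathcal F$ give
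$$\mathcal G(A)\le\lim\mathcal F(A_{I_n})=\min\mathcal G.\qquad\square$$

## 5 Counterexamples

In all three examples there are two consumers $x_1$ and $x_2$, each of mass $1/2$. The first example shows that lower semicontinuity cannot be dropped, even if the stress is strictly increasing in the price.

**Example 5.1** Let $Z=(\{y_1,y_2\}\times\mathbb R)\cup\{z_\star\}$ with $z_\star$ isolated. Let $c(y,\pi)=-\pi$, $c(z_\star)=0$ and $s(x,z_\star)=0$. Set
$$s(x_1,y_1,\pi)=\pi-3,\qquad s(x_1,y_2,\pi)=\begin{cases}\pi-4&\text{if }\pi<1,\\ \pi-1&\text{if }\pi\ge1,\end{cases}$$
$$s(x_2,y_1,\pi)=\pi,\qquad s(x_2,y_2,\pi)=\pi-1 .$$
The menu $\{z_\star,(y_1,3),(y_2,1)\}$ has $\mathcal G=-2$.

Let $A$ be any menu in which both consumers have a best contract. Consumer $x_1$ never pays more than $3$, and $x_2$ never pays more than $1$.

If $A$ contains some $(y_2,\pi)$ with $\pi<1$, then $u_A(x_1)<-3$. So $x_1$ pays less than $1$, and $\mathcal F(A)\ge-1$.

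Otherwise $x_2$ strictly prefers no profitable contract of $A$ to $z_\star$. So $M_A(x_2)\ge0$, and $\mathcal F(A)\ge-3/2$.

Therefore $\inf\mathcal F\ge-3/2>\inf\mathcal G$.

The second example shows that, for common values, (1.2) does not follow from nonsatiation, or even from (1.1).

**Example 5.2** Consider the price model with $Y=\{y_\star,y_1,y_2\}$. Both consumers have stress $\pi$ at $(y_\star,\pi)$, and stress $\pi-1$ at $(y_1,\pi)$ and $(y_2,\pi)$. Let
$$c(x_i,y_\star,\pi)=c(x_i,y_i,\pi)=-\pi,\qquad c(x_i,y_j,\pi)=2-\pi\quad(i\ne j).$$
The menu $\{z_\star,(y_1,1),(y_2,1)\}$ has $\mathcal G=-1$.

In every menu the two consumers share a best contract. If it is $(y_\star,\pi)$, then $\pi\le0$ and its average cost is $-\pi\ge0$. If it is $(y_j,\pi)$, then $\pi\le1$ and its average cost is $1-\pi\ge0$. Hence $\mathcal F\ge0$ on all menus.

The last example satisfies all of (Hp 1)–(Hp 8) except (Hp 7). Equality (1.2) holds, but $\mathcal G$ has no minimum.

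**Example 5.3** Consider the price model in which $Y$ consists of $[0,1]$ and two isolated points $\bar y$ and $y_\star$. Consumer $x_1$ has budget $1$, while $x_2$ is unconstrained. The stress of $x_i$ at an affordable contract is $\pi-v_i(y)$, where
$$v_1(y)=10,\qquad v_2(y)=1+y\qquad\text{for }y\in[0,1],$$
$$v_1(\bar y)=1,\qquad v_2(\bar y)=v_1(y_\star)=v_2(y_\star)=0 .$$
Let $c(y,\pi)=2y+1/2-\pi$ for $y\in[0,1]$, and $c(y,\pi)=-\pi$ otherwise.

A contract acceptable to $x_1$ costs at least $-1$, with equality only at $(\bar y,1)$. A contract acceptable to $x_2$ costs at least $-1/2$, with equality only at $(0,1)$. Thus $\mathcal G\ge-3/4$.

For $0<y\le1/2$, the menu $\{z_\star,(\bar y,1),(y,1+y)\}$ has $\mathcal G=-3/4+y/2$. By Theorem 3.2,
$$\inf\mathcal F=\inf\mathcal G=-3/4 .$$

A minimizer of $\mathcal G$ would have to contain $(0,1)$ and have $(\bar y,1)$ among the best contracts of $x_1$. This is impossible, because $x_1$ can afford $(0,1)$ and strictly prefers it.
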